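# One Bit versus Two Bits per Node: Minimax Decoding over Networks with Unequal Sensing Covariances

Claude

*Autonomous unpublished manuscript*

This paper determines how well a network can decode a sparse signal from 1-bit measurements when every node has its own unknown sensing covariance, noise law and flip probability. Pooled least squares is inconsistent in this setting. With two or more measurements per node, a decentralized polynomial-time algorithm attains the optimal rate $\{s\log(ep/s)/N\}^{1/2}$ without estimating any local covariance. With one measurement per node, the minimax rate is $1/\log N$, even for well-conditioned Gaussian sensing vectors.

Throughout, there are $m$ nodes with $n$ measurements each, $N=mn$, and the signal is an $s$-sparse unit vector in $\mathbb R^p$, $p\ge2$. We write $d=s\log(ep/s)$ and assume $d\le N$. A bar denotes an average over nodes. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $|\mathbf v|_{(k)}=|\mathcal H_k\mathbf v|_2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the constant $c_0$ below.

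**Contents**

- A Introduction
- B Decoding under Unequal Covariances
- C Implications and Limitations
- D Proof of Lemma 1
- E Proof of Proposition 1
- F Some Useful Lemmas
- G Proof of Theorem 1
- H Proof of Theorem 2
- I Proof of Theorem 3
- J Proof of Technical Lemmas

## A. Introduction

Node $j$ observes independent and identically distributed pairs $(\mathbf x_{i,j},Y_{i,j})$, $i=1,\dots,n$, with

$$Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_{i,j}).\tag{A.1}$$

The sensing vectors, noises and flips are all mutually independent. The vector $\mathbf x_{i,j}$ has mean zero and covariance $\boldsymbol\Sigma_j$. The noise has an arbitrary law $F_j$, and $\xi_{i,j}\in\{\pm1\}$ equals one with probability $q_j\ge1/2$. None of $\boldsymbol\Sigma_j$, $F_j$ and $q_j$ is known.

For a single Gaussian design, least squares recovers the direction of $\boldsymbol\beta^\dagger$ (Li and Duan, 1989; Plan and Vershynin, 2016; Huang et al., 2018). Chen and Zhu (2023) extended this to nodes with different noises and flips, and Chen, Zhu and Zhu (in press) gave a decentralized algorithm. The proportionality lemma of the latter work uses one covariance for all nodes, although Section A.6 of its supplement reports good simulations with heterogeneous covariates. We ask what a common covariance is worth. In particular, how many measurements must each node hold before the network can do without it?

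Existing results suggest that this number grows with the dimension. In the related problem of learning a shared linear representation, Zhang et al. (2024) remove unequal covariances by local whitening, which takes $n\gtrsim p$. Niu et al. (2024) allow $n=2$ and unknown covariances. However, they assume that the products of covariances and parameters share a subspace, which is a different model. Cai et al. (2026) obtain sharp subspace rates when the link is common to all tasks.

Maximum score methods accept general designs (Manski, 1975; Kim and Pollard, 1990; Horowitz, 1992; Mukherjee et al., 2021). They need median-zero noise with mass near zero, and for regular noise densities they converge more slowly than $N^{-1/2}$. For two-period binary panels with individual intercepts and general covariates, Chamberlain (2010) showed that the root-$N$ rate requires logistic noise. We know of no root-$N$ result for (A.1) with bounded $n$ and unequal unknown covariances.

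We prove that the number is two, whatever the dimension. For a fixed amount of heterogeneity and a small target error $\epsilon$, a network needs of order $d/\epsilon^2$ nodes with two bits each, but at least $\exp(c/\epsilon)$ nodes with one bit each.

Several of our tools are borrowed. Cancelling an incidental parameter (Neyman and Scott, 1948) within a pair resembles quasi-differencing in multiplicative panel models (Wooldridge, 1997). The resulting score is unbiased for the same reason as those of Ma and Zhu (2012). Gaussian localization around a candidate hyperplane appears in Diakonikolas et al. (2018) and is close to the smoothing of Horowitz (1992). The iteration is a normalized hard thresholding method (Jacques et al., 2013) with a relaxed sparsity level (Jain et al., 2014). What we add is the global curvature of the pair score, and a construction in which sensing correlations and noise levels jointly conceal a rotation of the signal.

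## B. Decoding under Unequal Covariances

### B.1 Effect of unequal covariances on least squares

We omit the index $i$ for a generic measurement and put $\mathbf z_{i,j}=Y_{i,j}\mathbf x_{i,j}$.

**Assumption 1.** At each node, $E(\mathbf x_j\mid\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)=\boldsymbol\rho_j\,\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger$ for some vector $\boldsymbol\rho_j$.

This linearity condition holds for all elliptical designs. Define $c_j=E(\mathbf z_j^{\mathrm T}\boldsymbol\beta^\dagger)/(\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger)$, with $0/0=0$.

**Lemma 1.** Under Assumption 1, $c_j\ge0$ and

$$E(\mathbf z_j\mid\mathbf z_j^{\mathrm T}\boldsymbol\beta^\dagger)=\boldsymbol\rho_j\,\mathbf z_j^{\mathrm T}\boldsymbol\beta^\dagger,\qquad E\mathbf z_j=c_j\boldsymbol\Sigma_j\boldsymbol\beta^\dagger.\tag{B.1}$$

If $\bar{\boldsymbol\Sigma}$ is invertible, the pooled least squares target is

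$$\boldsymbol\beta^*=\bar c\,\boldsymbol\beta^\dagger+\bar{\boldsymbol\Sigma}^{-1}\frac1m\sum_{j=1}^m(c_j-\bar c)(\boldsymbol\Sigma_j-\bar{\boldsymbol\Sigma})\boldsymbol\beta^\dagger.\tag{B.2}$$

If $\mathbf x_j$ is Gaussian and $v=\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger>0$, then

$$c_j=c_j(v)\stackrel{\rm def}=(2q_j-1)\{2/(\pi v)\}^{1/2}E\exp\{-\varepsilon_j^2/(2v)\}.\tag{B.3}$$

The bias in (B.2) is a covariance across nodes between channel quality and design, so it is easy to miss when the two are varied separately. For an example, let $\mathbf J=\mathbf e_1\mathbf e_2^{\mathrm T}+\mathbf e_2\mathbf e_1^{\mathrm T}$ and $\boldsymbol\beta^\dagger=\mathbf e_1$. Give the two halves of the network covariances $\mathbf I\pm\mathbf J/2$ and constants $c_+\ne c_-$. Then $\boldsymbol\beta^*=\bar c\,\mathbf e_1+(c_+-c_-)\mathbf e_2/4$ has the wrong direction and the wrong support, for every $n$.

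### B.2 Two scores and one algorithm

For $n\ge2$, each node arranges its measurements in $\lfloor n/2\rfloor$ disjoint pairs. For a pair $(\mathbf z_1,\mathbf z_2)$ and a candidate $\mathbf b$, put $u_i=\mathbf z_i^{\mathrm T}\mathbf b$ and

$$\boldsymbol\psi(\mathbf b)=w_\kappa(u_1,u_2)(u_2\mathbf z_1-u_1\mathbf z_2),\qquad w_\kappa(u_1,u_2)=\frac{u_2-u_1}{1+\kappa(u_1^2+u_2^2)}.\tag{B.4}$$

Here $\kappa>0$ is a small constant. The *pair score* $\widehat{\mathbf G}(\mathbf b)$ is the average of $\boldsymbol\psi(\mathbf b)$ over all pairs in the network. At $\mathbf b=\boldsymbol\beta^\dagger$, the unknown vector $\boldsymbol\rho_j$ cancels from the conditional mean of $u_2\mathbf z_1-u_1\mathbf z_2$.

For $n=1$ there are no pairs. We use instead the pooled covariance $\widehat{\boldsymbol\Sigma}=N^{-1}\sum_j\mathbf x_j\mathbf x_j^{\mathrm T}$ and, for $\lambda\ge0$, the *localized score*

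$$\widehat{\mathbf G}(\mathbf b)=\{(\mathbf b^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf b)\mathbf I-\widehat{\boldsymbol\Sigma}\mathbf b\mathbf b^{\mathrm T}\}\widehat{\mathbf g}(\mathbf b),\qquad\widehat{\mathbf g}(\mathbf b)=\frac1N\sum_j\mathbf z_je^{-\lambda(\mathbf z_j^{\mathrm T}\mathbf b)^2/2}.\tag{B.5}$$

Both scores satisfy $\mathbf b^{\mathrm T}\widehat{\mathbf G}(\mathbf b)=0$.

**Algorithm 1.** Let $\mathbf z_N=N^{-1}\sum_{i,j}\mathbf z_{i,j}$. Start from $\mathbf b_0=\mathcal H_k\mathbf z_N/|\mathbf z_N|_{(k)}$, or from $\mathbf e_1$ if $\mathbf z_N=\mathbf 0$. For $t=0,\dots,T-1$, with $\mathbf 0/0=\mathbf 0$, set

$$\mathbf y_t=\mathbf b_t+\theta\gamma^t\frac{\widehat{\mathbf G}(\mathbf b_t)}{|\widehat{\mathbf G}(\mathbf b_t)|_{(3k)}},\qquad\mathbf b_{t+1}=\frac{\mathcal H_k\mathbf y_t}{|\mathbf y_t|_{(k)}}.$$

Each iteration needs only network sums of $O(p)$ numbers. On a connected network of diameter $D$, these take $O(D)$ rounds of neighbor-to-neighbor messages along a breadth-first spanning tree.

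**Proposition 1.** For each $K\ge1$ there are $\theta>0$, $\gamma\in(0,1)$ and $C_K$ with the following property. Let $\min(p,C_Ks)\le k\le p$, $\eta\ge0$ and $\mathbf b_0^{\mathrm T}\boldsymbol\beta^\dagger\ge0$. Suppose that for every $k$-sparse unit $\mathbf b$ with $r=|\mathbf b-\boldsymbol\beta^\dagger|_2\le2^{1/2}$ there is $a>0$, possibly depending on $\mathbf b$, such that

$$\boldsymbol\beta^{\dagger\mathrm T}\widehat{\mathbf G}(\mathbf b)\ge ar(r/K-\eta),\qquad|\widehat{\mathbf G}(\mathbf b)|_{(3k)}\le a(Kr+\eta).\tag{B.6}$$

Then $|\mathbf b_T-\boldsymbol\beta^\dagger|_2\le C_K(\eta+\gamma^T)$ for all $T$.

### B.3 Main results

**Assumption 2.** For every node and every unit $\mathbf v$, the sub-Gaussian norm of $\mathbf v^{\mathrm T}\mathbf x_j$ is at most $c_0$.

**Assumption 3.** For every unit $\mathbf v\perp\boldsymbol\beta^\dagger$, we have $\mathbf v^{\mathrm T}\mathbf H\mathbf v\ge1/c_0$, where

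$$\mathbf H\stackrel{\rm def}=\frac1m\sum_{j=1}^mc_j\{(\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger)\boldsymbol\Sigma_j-\boldsymbol\Sigma_j\boldsymbol\beta^\dagger\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\}.$$

**Theorem 1.** Let $n\ge2$ and suppose Assumptions 1–3 hold. There are $\kappa,\theta,C_1>0$ and $\gamma\in(0,1)$, depending only on $c_0$, such that Algorithm 1 with the pair score and $k=\min(p,\lceil C_1s\rceil)$ satisfies

$$E|\mathbf b_T-\boldsymbol\beta^\dagger|_2\le C\{(d/N)^{1/2}+\gamma^T\}.$$

For the minimax statements, fix $c_0\ge10$, $2\le s\le p/2$ and $0\le\Delta\le c_0$. Let $\mathcal P(\Delta)$ consist of the models (A.1) with Gaussian sensing vectors such that

$$c_0^{-1}\mathbf I\preceq\boldsymbol\Sigma_j\preceq c_0\mathbf I,\qquad\max_{j,j'}\|\boldsymbol\Sigma_j-\boldsymbol\Sigma_{j'}\|_{\rm op}\le\Delta,\qquad\bar c\ge1/c_0.$$

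Let $\mathfrak R=\inf_{\widehat{\boldsymbol\beta}}\sup_{\mathcal P(\Delta)}E|\widehat{\boldsymbol\beta}-\boldsymbol\beta^\dagger|_2$. The infimum places no limit on computation or communication.

**Theorem 2.** (i) If $n\ge2$, then $\mathfrak R\asymp(d/N)^{1/2}$.

(ii) If $n=1$, then

$$c\left\{\Big(\frac dN\Big)^{1/2}+\frac{\Delta}{\log(e+N\Delta^2)}\right\}\le\mathfrak R\le C\left\{\Big(\frac dN\Big)^{1/2}+\frac{\Delta}{\log(e+N\Delta^2/d)}\right\}.$$

In particular, $\mathfrak R\asymp1/\log N$ when $\Delta>0$ is fixed and $d\le N^{1-\iota}$ for a fixed $\iota>0$.

Algorithm 1 attains both upper bounds with $T=O(\log N)$.

The logarithmic rate comes from noise with little mass near zero. The next theorem shows that the gap persists for ordinary noise. For $\alpha\ge1$, let $\mathfrak R_\alpha$ be the minimax risk over the members of $\mathcal P(\Delta)$ that satisfy

$$(2q_j-1)\,\mathbb P(|\varepsilon_j|\le t)\ge(t/c_0)^\alpha\quad\text{for all }j\text{ and }0<t\le1.\tag{B.7}$$

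Centered normal, Student and Cauchy noises correspond to $\alpha=1$.

**Theorem 3.** Let $n=1$, $N\ge3$ and $\Delta>0$. With constants depending also on $p$, $\Delta$ and $\alpha$,

$$cN^{-2/(2\alpha+3)}(\log N)^{-1}\le\mathfrak R_\alpha\le CN^{-2/(2\alpha+3)}(\log N)^{1/2}.$$

## C. Implications and Limitations

With two measurements per node, unequal covariances cost only a constant factor, and $O(D\log N)$ communication rounds suffice. With one measurement, the order-$\Delta$ bias of least squares is nearly unavoidable: no decoder reduces it by more than a logarithmic factor in the worst case.

Assumption 3 concerns the network as a whole. Every $\boldsymbol\Sigma_j$ may be singular, so each node may sense only part of the signal. Some condition of this kind is necessary. Suppose that all $c_j>0$ and $\mathbf H\mathbf v=\mathbf 0$ for a unit $\mathbf v\perp\boldsymbol\beta^\dagger$. Equality in the Cauchy–Schwarz inequality gives $\mathbf x_j^{\mathrm T}\mathbf v=\tau_j\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger$ for some scalars $\tau_j$. For small $\delta$, the signal $\boldsymbol\beta^\dagger+\delta\mathbf v$ with noises $(1+\delta\tau_j)\varepsilon_j$ then produces exactly the same bits.

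The bounds in Theorem 2(ii) match when $N\Delta^2=O(d)$ or $N\Delta^2\ge d^{1+\iota}$. Between these ranges they may differ by a factor of order $\log d$. Theorem 3 identifies the exponent but not the logarithmic factor, and it does not settle the case of noise known to be exactly centered normal. Our tuning uses $s$ and $c_0$, and for $n=1$ also $\Delta$ or $\alpha$.

In the proofs we write $\boldsymbol\beta$ for $\boldsymbol\beta^\dagger$.

## D. Proof of Lemma 1

*Proof of Lemma 1:* The bit $Y_j$ is a function of $(\mathbf x_j^{\mathrm T}\boldsymbol\beta,\varepsilon_j,\xi_j)$. Given this triple, the mean of $\mathbf z_j$ is $Y_j\boldsymbol\rho_j\mathbf x_j^{\mathrm T}\boldsymbol\beta=\boldsymbol\rho_j\mathbf z_j^{\mathrm T}\boldsymbol\beta$. Assumption 1 also gives $\boldsymbol\Sigma_j\boldsymbol\beta=(\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta)\boldsymbol\rho_j$, and (B.1) follows. Since $E(Y_j\mid\mathbf x_j)$ is a nondecreasing function of the centered variable $\mathbf x_j^{\mathrm T}\boldsymbol\beta$, we have $c_j\ge0$.

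Rearranging $\boldsymbol\beta^*=\bar{\boldsymbol\Sigma}^{-1}m^{-1}\sum_jc_j\boldsymbol\Sigma_j\boldsymbol\beta$ yields (B.2). Finally, $E\{U\,\mathrm{sign}(U+t)\}=(2v/\pi)^{1/2}e^{-t^2/(2v)}$ for $U\sim\mathcal N(0,v)$, which gives (B.3). □

## E. Proof of Proposition 1

*Proof of Proposition 1:* Put $\nu=1/(4K^2)$, $\gamma=1-\nu^2/16$, $\theta=2^{1/2}\nu/4$ and $R_t=2^{1/2}\gamma^t$. Let $\mathcal S$ be the support of $\boldsymbol\beta$, let $\mathcal T$ be the index set kept by $\mathcal H_k\mathbf y_t$, and let $\mathcal I=\mathcal S\cup\mathcal T\cup\mathrm{supp}(\mathbf b_t)$. Write $\mathbf y$ for the restriction of $\mathbf y_t$ to $\mathcal I$. Since $|\mathcal I|\le3k$, we have $|\mathbf y-\mathbf b_t|_2\le\nu R_t/4$.

We first control normalization and thresholding. The score is orthogonal to the $k$-sparse vector $\mathbf b_t$, so $|\mathbf y_t|_{(k)}\ge\mathbf b_t^{\mathrm T}\mathbf y_t=1$. Normalization is therefore projection onto the unit ball, and it cannot increase the distance to a unit vector.

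If $k<p$, every entry of $\mathbf y$ on $\mathcal S\setminus\mathcal T$ is no larger in magnitude than every entry on $\mathcal T\setminus\mathcal S$. Hence $|\mathbf y_{\mathcal S\setminus\mathcal T}|_2\le\{s/(k-s)\}^{1/2}|\mathbf y-\boldsymbol\beta|_2$. Also $\mathcal H_k\mathbf y_t-\boldsymbol\beta=(\mathbf y-\boldsymbol\beta)_{\mathcal S\cup\mathcal T}-\mathbf y_{\mathcal S\setminus\mathcal T}$. For $C_K$ large, it follows that

$$|\mathbf b_{t+1}-\boldsymbol\beta|_2\le(1+\nu^2/32)|\mathbf y-\boldsymbol\beta|_2.\tag{E.1}$$

This is immediate if $k=p$. Moreover, $\mathcal H_k\mathbf y_t$ is at least as close to $\mathbf y$ as $\mathbf b_t$ is, so

$$|\mathbf b_{t+1}-\mathbf b_t|_2\le\nu R_t/2.\tag{E.2}$$

Let $r_t=|\mathbf b_t-\boldsymbol\beta|_2$, so that $r_0\le R_0$. Suppose that $r_t\le R_t$ and $R_t>4K\eta$. If $r_t<R_t/2$, then $|\mathbf y-\boldsymbol\beta|_2\le3R_t/4$. Otherwise $r_t>2K\eta$, and (B.6) gives

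$$(\boldsymbol\beta-\mathbf b_t)^{\mathrm T}\widehat{\mathbf G}(\mathbf b_t)\ge\nu r_t|\widehat{\mathbf G}(\mathbf b_t)|_{(3k)}>0.$$

In that case,

$$|\mathbf y-\boldsymbol\beta|_2^2\le r_t^2-\nu^2R_tr_t/2+\nu^2R_t^2/16\le(1-3\nu^2/16)R_t^2.$$

In both cases (E.1) yields $r_{t+1}\le R_{t+1}$. Thus $r_t\le R_t$ up to and including the first $t_0$ with $R_{t_0}\le4K\eta$, or for all $t$ if there is none. By (E.2), the total movement after $t_0$ is at most $\nu R_{t_0}/\{2(1-\gamma)\}\le32K\eta/\nu$. □

## F. Some Useful Lemmas

Let $\mathcal U$ be the set of $3k$-sparse unit vectors, where $k\le Cs$. For a unit $\mathbf b$ with $r=|\mathbf b-\boldsymbol\beta|_2\le2^{1/2}$, we will use

$$1-(\mathbf b^{\mathrm T}\boldsymbol\beta)^2=r^2(1-r^2/4)\ge r^2/2.\tag{F.1}$$

**Lemma F.1.** Let $(\mathbf z_l,\mathbf z_l')$, $l=1,\dots,M$, be independent pairs of vectors satisfying the bound in Assumption 2, with $M\ge N/3$. Let $f:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz with $|f(0,0)|\le L$, and put $\mathbf f_l(\mathbf b)=\mathbf z_lf(\mathbf b^{\mathrm T}\mathbf z_l,\mathbf b^{\mathrm T}\mathbf z_l')$. Then

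$$E\sup_{\mathbf b\in\mathcal U}\Big|\frac1M\sum_l\{\mathbf f_l(\mathbf b)-E\mathbf f_l(\mathbf b)\}\Big|_{(3k)}\le CL(d/N)^{1/2}.$$

The next two lemmas describe the population scores. In both, $\mathbf b$ is a unit vector with $r=|\mathbf b-\boldsymbol\beta|_2\le2^{1/2}$.

**Lemma F.2.** Under Assumptions 1–3, there is $\kappa>0$, depending only on $c_0$, for which the mean $\mathbf G$ of the pair score satisfies $\boldsymbol\beta^{\mathrm T}\mathbf G(\mathbf b)\ge cr^2$ and $|\mathbf G(\mathbf b)|_2\le Cr$.

**Lemma F.3.** For a model in $\mathcal P(\Delta)$, let $\mathbf g=E\widehat{\mathbf g}$, and define $\mathbf G$ by (B.5) with $(\bar{\boldsymbol\Sigma},\mathbf g)$ in place of $(\widehat{\boldsymbol\Sigma},\widehat{\mathbf g})$. Put

$$v_j=\boldsymbol\beta^{\mathrm T}(\boldsymbol\Sigma_j^{-1}+\lambda\mathbf b\mathbf b^{\mathrm T})^{-1}\boldsymbol\beta,\qquad a_j=(1+\lambda\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b)^{-1/2}c_j(v_j).$$

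Then $(c_0+\lambda)^{-1}\le v_j\le c_0$, $\bar a\ge ce^{-C\lambda}$, $|\mathbf g(\mathbf b)|_2\le C\bar a$, and

$$\boldsymbol\beta^{\mathrm T}\mathbf G(\mathbf b)\ge\bar ar\Big(cr-\frac{C\Delta}{1+\lambda}\Big),\qquad|\mathbf G(\mathbf b)|_2\le C\bar a\Big(r+\frac\Delta{1+\lambda}\Big).$$

The last lemma supplies the lower bounds. Fix $\omega\in(0,1/2]$, $h,\sigma\in(0,1]$ and a random variable $\Theta$ with values in $[0,1]$. Set

$$\delta=\omega\sigma^2h^2/2,\qquad\boldsymbol\beta_\pm=(\mathbf e_1\pm\delta\mathbf e_2)/(1+\delta^2)^{1/2}.$$

Each node independently draws a parameter $\zeta\in[-1/2,1/2]$ with density proportional to $(1-\omega^2\zeta^2)^{-1/2}e^{-\zeta^2/(2\sigma^2)}$. Under the hypothesis $\pm$, the signal is $\boldsymbol\beta_\pm$ and the node has

$$\boldsymbol\Sigma=(\mathbf I-\omega\zeta\mathbf J)^{-1},\qquad q=\frac34,\qquad\varepsilon^2=\frac{\Theta\pm h^2\zeta\,1\{\Theta\ge h^2\}}{1+\delta^2}.\tag{F.2}$$

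The sign of $\varepsilon$ is uniform, and both it and $\Theta$ are drawn independently of everything else.

**Lemma F.4.** Every network generated by (F.2) belongs to $\mathcal P(2\omega)$. Let $P_\pm$ be the law of one pair $(\mathbf x,Y)$ with $\zeta$ integrated out, and let $X_1,X_2$ be the first two entries of $\mathbf x$. With $\varphi(t)=\mathrm{sign}(t)\,\mathbb P\{\Theta<\min(t^2,h^2)\}$,

$$\mathrm{KL}(P_+,P_-)\le C\omega^2e^{-c/\sigma^2}+CE\{\varphi(X_1+\delta X_2)-\varphi(X_1-\delta X_2)\}^2.\tag{F.3}$$

## G. Proof of Theorem 1

*Proof of Theorem 1:* Lemma F.2 fixes $\kappa$ and a constant $K$ that does not depend on $k$. Proposition 1 then fixes $\theta$ and $\gamma$.

We first check the initial point. The matrix $\mathbf H$ is bounded above by $C(\boldsymbol\beta^{\mathrm T}E\mathbf z_N)\mathbf I$, so Assumption 3 gives $\boldsymbol\beta^{\mathrm T}E\mathbf z_N\ge c$. Also $|E\mathbf z_N|_2\le C$. Let $\eta_0=|\mathbf z_N-E\mathbf z_N|_{(3k)}$. Each entry discarded by $\mathcal H_k$ has magnitude at most $k^{-1/2}|\mathbf z_N|_{(k)}$. Hence

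$$\boldsymbol\beta^{\mathrm T}\mathcal H_k\mathbf z_N\ge c-C(s/k)^{1/2}1\{k<p\}-2\eta_0.\tag{G.1}$$

For $C_1$ large, this is positive whenever $\eta_0$ is below a small constant.

Let $\eta=\sup_{\mathbf b\in\mathcal U}|\widehat{\mathbf G}(\mathbf b)-\mathbf G(\mathbf b)|_{(3k)}$. Both scores are orthogonal to $\mathbf b$, and $\boldsymbol\beta-\mathbf b$ is $2k$-sparse when $\mathbf b$ is $k$-sparse. Therefore $|\boldsymbol\beta^{\mathrm T}(\widehat{\mathbf G}-\mathbf G)(\mathbf b)|\le r\eta$, and Lemma F.2 gives (B.6) with $a=1$. Proposition 1 yields

$$|\mathbf b_T-\boldsymbol\beta|_2\le C(\eta_0+\eta+\gamma^T).$$

This also holds when $\eta_0$ is not small, because the left side is at most 2. The functions $u_1w_\kappa$ and $u_2w_\kappa$ are $C\kappa^{-1/2}$-Lipschitz, and there are at least $N/3$ pairs. Lemma F.1 now gives $E(\eta_0+\eta)\le C(d/N)^{1/2}$. □

## H. Proof of Theorem 2

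*Proof of Theorem 2:* **Upper bounds.** On $\mathcal P(\Delta)$, the $\boldsymbol\Sigma_j$-Gram determinant of two orthonormal vectors is at least $c_0^{-2}$. Thus Assumptions 1–3 hold with a larger constant, and Theorem 1 covers $n\ge2$.

For $n=1$, define

$$\eta_1=\sup_{\mathbf b\in\mathcal U}|(\widehat{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma})\mathbf b|_{(3k)},\qquad\eta_2=\sup_{\mathbf b\in\mathcal U}|\widehat{\mathbf g}(\mathbf b)-\mathbf g(\mathbf b)|_{(3k)}.$$

If $\eta_1\le1$, then $|\widehat{\mathbf G}(\mathbf b)-\mathbf G(\mathbf b)|_{(3k)}\le C(\eta_2+\bar a\eta_1)$. By Lemma F.3, (B.6) holds with $a=\bar a$ and a constant $K$ that depends on neither $k$ nor $\lambda$. The initial point is covered by (G.1). As in Section G, we obtain for every sample

$$|\mathbf b_T-\boldsymbol\beta|_2\le C\Big(\frac\Delta{1+\lambda}+\eta_0+\eta_1+\frac{\eta_2}{\inf_{\mathbf b}\bar a}+\gamma^T\Big).\tag{H.1}$$

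Write $\epsilon_N=(d/N)^{1/2}$. Lemma F.1 gives $E(\eta_0+\eta_1)\le C\epsilon_N$ and $E\eta_2\le C(1+\lambda)^{1/2}\epsilon_N$. The risk is therefore at most $C\{\Delta/(1+\lambda)+e^{C_2\lambda}\epsilon_N+\gamma^T\}$ for some constant $C_2$. Choose $\lambda=(2C_2)^{-1}\log(1+\Delta/\epsilon_N)$. The stated bound follows from $(1+x)^{1/2}\le C\{1+x/\log(e+x^2)\}$ with $x=\Delta/\epsilon_N$.

**The parametric lower bound.** Take $\boldsymbol\Sigma_j=\mathbf I$, $q_j=3/4$ and standard normal noise. This model lies in $\mathcal P(0)$, and two signals have divergence at most $CN|\boldsymbol\beta-\boldsymbol\beta'|_2^2$. The Gilbert–Varshamov bound supplies at least $e^{cd}$ unit, $(s-1)$-sparse vectors $\mathbf v\perp\mathbf e_1$ at mutual distance at least $c$. Consider the signals $(1-\delta^2)^{1/2}\mathbf e_1+\delta\mathbf v$, with $\delta$ a small multiple of $\epsilon_N$. Fano's inequality, or the two-point bound when $d$ is bounded, gives $\mathfrak R\ge c\epsilon_N$ for every $n$ (Tsybakov, 2009, Chapter 2).

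**The logarithmic lower bound.** Let $n=1$ and $\Delta>0$. In Lemma F.4, take

$$\omega=\Delta/(2c_0),\qquad\Theta=h=1,\qquad\sigma^{-2}=C_3\log(e+N\omega^2).$$

Then $\varphi=0$, and $N\,\mathrm{KL}(P_+,P_-)\le1/2$ for $C_3$ large. Because each node contributes one measurement, the data have law $P_\pm^{\otimes N}$ under the two priors. By Pinsker's inequality, these laws have total variation distance at most $1/2$. Le Cam's two-point bound gives

$$\mathfrak R\ge c|\boldsymbol\beta_+-\boldsymbol\beta_-|_2\ge c\,\omega\sigma^2\ge c\Delta/\log(e+N\Delta^2).\qquad\square$$

## I. Proof of Theorem 3

*Proof of Theorem 3:* For the upper bound, take $\lambda=N^{2/(2\alpha+3)}$. By (B.3) and (B.7) with $t=\min(1,v_j^{1/2})$,

$$a_j\ge c\lambda^{-1/2}v_j^{(\alpha-1)/2}\ge c\lambda^{-\alpha/2}.$$

Weighting the Gaussian density by $e^{-\lambda(\mathbf b^{\mathrm T}\mathbf x)^2/2}$ leaves a Gaussian measure with smaller covariance and mass at most $C\lambda^{-1/2}$. For unit $\mathbf v$ and every integer $l\ge2$, each summand of $N\mathbf v^{\mathrm T}\widehat{\mathbf g}(\mathbf b)$ therefore has $l$-th absolute moment at most $C^l\,l!\,\lambda^{-1/2}$.

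Apply Bernstein's inequality on an $N^{-2}$-net of pairs $(\mathbf b,\mathbf v)$, which has at most $N^C$ points. The discretization error has mean at most $C\lambda^{1/2}N^{-2}$. We obtain $E\eta_2\le C(\lambda^{-1/2}\log N/N)^{1/2}$. For $T$ large, (H.1) bounds the risk by

$$C\{\lambda^{-1}+\lambda^{\alpha/2-1/4}(\log N/N)^{1/2}\}\le CN^{-2/(2\alpha+3)}(\log N)^{1/2}.$$

For the lower bound, use Lemma F.4 with $\omega=\Delta/(2c_0)$ and $\mathbb P(\Theta\le t^2)=t^\alpha$ on $[0,1]$. Condition (B.7) holds because $\varepsilon^2\le3\Theta/2$. Now $\varphi(t)=\mathrm{sign}(t)\min(|t|,h)^\alpha$, so

$$|\varphi(X_1+\delta X_2)-\varphi(X_1-\delta X_2)|\le2\alpha h^{\alpha-1}\delta|X_2|\,1\{|X_1|\le h+\delta|X_2|\}.$$

The conditional density of $X_1$ given $(X_2,\zeta)$ is bounded, and $\delta\le h$. The last term of (F.3) is thus at most $C\delta^2h^{2\alpha-1}\le C\sigma^4h^{2\alpha+3}$. Take $h=N^{-1/(2\alpha+3)}$ and $\sigma^{-2}=C_3\log N$ with $C_3$ large. Then $N\,\mathrm{KL}(P_+,P_-)\le1/2$, and Le Cam's bound gives $\mathfrak R_\alpha\ge c\delta\ge ch^2/\log N$. □

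## J. Proof of Technical Lemmas

*Proof of Lemma F.1:* The quantity in question is the supremum over $(\mathbf b,\mathbf v)\in\mathcal U^2$ of the centered average of $\mathbf v^{\mathrm T}\mathbf f_l(\mathbf b)$. A product of sub-Gaussian variables is sub-exponential. Hence $\|\mathbf v^{\mathrm T}\mathbf f_l(\mathbf b)\|_{\psi_1}\le CL$ and

$$\|\mathbf v^{\mathrm T}\mathbf f_l(\mathbf b)-\mathbf v'^{\mathrm T}\mathbf f_l(\mathbf b')\|_{\psi_1}\le CL(|\mathbf b-\mathbf b'|_2+|\mathbf v-\mathbf v'|_2).$$

For each $i\ge0$, the set $\mathcal U^2$ has a $2^{-i}$-net of log-cardinality at most $C(i+1)d$. Apply Bernstein's inequality and a union bound to the coarsest net and to the increments between successive nets. The expected maximum at level $i$ is at most

$$CL2^{-i}\big[\{(i+1)d/M\}^{1/2}+(i+1)d/M\big].$$

Summing over $i$ and using $d\le N\le3M$ proves the claim. □

*Proof of Lemma F.2:* Consider a pair at node $j$. Put $U_i=\mathbf z_i^{\mathrm T}\boldsymbol\beta$ and $\mathbf D=U_1\mathbf z_2-U_2\mathbf z_1$. By (B.1) and independence,

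$$E(\mathbf D\mid U_1,U_2)=U_1U_2\boldsymbol\rho_j-U_2U_1\boldsymbol\rho_j=\mathbf 0.\tag{J.1}$$

Thus $\mathbf G(\boldsymbol\beta)=\mathbf 0$. The Lipschitz property of $u_iw_\kappa$ and the Cauchy–Schwarz inequality then give $|\mathbf G(\mathbf b)|_2\le C\kappa^{-1/2}r$.

Write $\mathbf b=\tau\boldsymbol\beta+\mathbf v$ with $\mathbf v\perp\boldsymbol\beta$. Since $\boldsymbol\beta^{\mathrm T}\mathbf D=0$,

$$\boldsymbol\beta^{\mathrm T}\boldsymbol\psi(\mathbf b)=w_\kappa(u_1,u_2)(u_2U_1-u_1U_2)=w_\kappa(u_1,u_2)\,\mathbf v^{\mathrm T}\mathbf D.$$

First let $\kappa=0$. By (B.1) and $E\mathbf z_i\mathbf z_i^{\mathrm T}=\boldsymbol\Sigma_j$, the mean of this expression is

$$2\{E(u_1^2)E(U_1)-E(u_1)E(u_1U_1)\}=2c_j\{(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b)(\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta)-(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta)^2\}.$$

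Because $\mathbf H\boldsymbol\beta=\mathbf 0$, its average over nodes is $2\mathbf v^{\mathrm T}\mathbf H\mathbf v\ge2|\mathbf v|_2^2/c_0$.

For $\kappa>0$, the function $f=w_\kappa-w_0$ has gradient bounded by $C\kappa(u_1^2+u_2^2)$. By (J.1), its contribution to the mean is

$$E\big[\mathbf v^{\mathrm T}\mathbf D\,\{f(u_1,u_2)-f(\tau U_1,\tau U_2)\}\big].$$

Since $u_i-\tau U_i=\mathbf v^{\mathrm T}\mathbf z_i$, Hölder's inequality bounds this in absolute value by $C\kappa|\mathbf v|_2^2$. Choose $\kappa$ with $C\kappa\le1/c_0$, and apply (F.1). □

*Proof of Lemma F.3:* Let $s_j=\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b$ and $\mathbf A_j=\boldsymbol\Sigma_j-\boldsymbol\Sigma_j\mathbf b\mathbf b^{\mathrm T}\boldsymbol\Sigma_j/s_j$. Multiplying the $\mathcal N(\mathbf 0,\boldsymbol\Sigma_j)$ density by $e^{-\lambda(\mathbf b^{\mathrm T}\mathbf x)^2/2}$ gives $(1+\lambda s_j)^{-1/2}$ times the Gaussian density with covariance

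$$\widetilde{\boldsymbol\Sigma}_j=(\boldsymbol\Sigma_j^{-1}+\lambda\mathbf b\mathbf b^{\mathrm T})^{-1}=\mathbf A_j+\frac{\boldsymbol\Sigma_j\mathbf b\mathbf b^{\mathrm T}\boldsymbol\Sigma_j}{s_j(1+\lambda s_j)}.$$

Its eigenvalues lie in $[(c_0+\lambda)^{-1},c_0]$. Lemma 1 applied to this design gives $\mathbf g(\mathbf b)=m^{-1}\sum_ja_j\widetilde{\boldsymbol\Sigma}_j\boldsymbol\beta$. The bounds on $v_j$ and $|\mathbf g(\mathbf b)|_2$ follow.

Let $\mathbf P=\bar s\,\mathbf I-\bar{\boldsymbol\Sigma}\mathbf b\mathbf b^{\mathrm T}$. Since $\mathbf A_j\mathbf b=\mathbf 0$, we have $\mathbf P\mathbf A_j=\bar s\mathbf A_j$. Since $\mathbf P\bar{\boldsymbol\Sigma}\mathbf b=\mathbf 0$, we have $|\mathbf P\boldsymbol\Sigma_j\mathbf b|_2\le C\Delta$. Consequently,

$$\Big|\mathbf G(\mathbf b)-\frac{\bar s}m\sum_ja_j\mathbf A_j(\boldsymbol\beta-\mathbf b)\Big|_2\le\frac{C\bar a\Delta}{1+\lambda}.$$

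Moreover, $\|\mathbf A_j\|_{\rm op}\le c_0$, and (F.1) gives

$$(\boldsymbol\beta-\mathbf b)^{\mathrm T}\mathbf A_j(\boldsymbol\beta-\mathbf b)=\min_t(\boldsymbol\beta-t\mathbf b)^{\mathrm T}\boldsymbol\Sigma_j(\boldsymbol\beta-t\mathbf b)\ge r^2/(2c_0).$$

Together with $\mathbf b^{\mathrm T}\mathbf G(\mathbf b)=0$, these facts prove both bounds on $\mathbf G$.

It remains to bound $\bar a$. Put $V_j=(2q_j-1)e^{-\varepsilon_j^2/(2c_0)}\in[0,1]$ and $l=c_0(c_0+\lambda)$. By (B.3), the condition $\bar c\ge1/c_0$ implies $m^{-1}\sum_jEV_j\ge c$. Also by (B.3), $a_j\ge c(1+\lambda)^{-1/2}EV_j^{\,l}$. Jensen's inequality yields $\bar a\ge c(1+\lambda)^{-1/2}c^{\,l}\ge ce^{-C\lambda}$. □

*Proof of Lemma F.4:* The eigenvalues of $\boldsymbol\Sigma$ lie in $[4/5,4/3]$, and $\|\boldsymbol\Sigma-\mathbf I\|_{\rm op}\le2\omega/3$. Since $\varepsilon^2\le3/2$, (B.3) gives $c_j\ge\frac12\{3/(2\pi)\}^{1/2}e^{-15/16}>1/10$. The network therefore belongs to $\mathcal P(2\omega)$.

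The law of $(\zeta,\mathbf x)$ is the same under both hypotheses. The factor $(1-\omega^2\zeta^2)^{-1/2}$ in the prior cancels the determinant in the Gaussian density. Given $\mathbf x$, the density of $\zeta$ is thus proportional to $\exp\{-\zeta^2/(2\sigma^2)+\omega\zeta X_1X_2\}$. This is the law $\mathcal N(\mu,\sigma^2)$ conditioned on $[-1/2,1/2]$, with $\mu=\omega\sigma^2X_1X_2$.

Put $t_\pm=X_1\pm\delta X_2$. Since the noise is symmetric, for almost every $\mathbf x$,

$$2E_\pm(Y\mid\mathbf x)=\varphi(t_\pm)+\mathrm{sign}(t_\pm)\,\pi_\pm,\qquad\pi_\pm=\mathbb P(\Theta\ge h^2,\ \Theta\pm h^2\zeta<t_\pm^2\mid\mathbf x).$$

The choice of $\delta$ makes $t_\pm^2=X_1^2+\delta^2X_2^2\pm h^2\mu$. Hence

$$\pi_\pm=\mathbb P\{\Theta\ge h^2,\ \pm h^2(\zeta-\mu)<X_1^2+\delta^2X_2^2-\Theta\mid\mathbf x\}.\tag{J.2}$$

Without the truncation of $\zeta$, the variable $\zeta-\mu$ would be symmetric and the two probabilities would be equal. It remains to bound the effect of truncation and of the two signs.

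Let $\mathcal E=\{X_1^2+X_2^2\le1/(2\omega\sigma^2)\}$. Since $\omega,\sigma\le1$,

$$\mathbb P(\mathcal E^c)\le e^{-c/(\omega\sigma^2)}\le C\omega^2e^{-c/(2\sigma^2)}.$$

On $\mathcal E$ we have $|\mu|\le1/4$. The conditional laws of $\zeta-\mu$ and $\mu-\zeta$ are then $\mathcal N(0,\sigma^2)$ restricted to two mirror-image intervals. Both intervals contain $[-1/4,1/4]$, and their symmetric difference has length $4|\mu|$. By (J.2),

$$|\pi_+-\pi_-|\le C|\mu|\sigma^{-1}e^{-1/(32\sigma^2)}\le C\omega|X_1X_2|e^{-1/(32\sigma^2)}.$$

If $t_+t_-\le0$ on $\mathcal E$, then $t_\pm^2\le4\delta^2X_2^2\le\delta h^2<h^2/2$. On $\{\Theta\ge h^2\}$ we have $\Theta\pm h^2\zeta\ge h^2/2$, so $\pi_+=\pi_-=0$ in this case. Altogether,

$$E\{\mathrm{sign}(t_+)\pi_+-\mathrm{sign}(t_-)\pi_-\}^2\le C\omega^2e^{-c/\sigma^2}.$$

Finally, $P_\pm(Y=1\mid\mathbf x)\in[1/4,3/4]$, so $\mathrm{KL}(P_+,P_-)\le CE\{E_+(Y\mid\mathbf x)-E_-(Y\mid\mathbf x)\}^2$. This proves (F.3). □

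## References

Cai, T., A. Chakraborty, and S. Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. *arXiv:2610.40713*.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica 78*(1), 159–168.

Chen, C. and L. Zhu (2023). Distributed decoding from heterogeneous 1-bit compressive measurements. *Journal of Computational and Graphical Statistics 32*(3).

Chen, C., Z. Zhu, and L. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks, with supplementary material. *Statistica Sinica*, doi:10.5705/ss.202024.0329.

Diakonikolas, I., D. M. Kane, and A. Stewart (2018). Learning geometric concepts with nasty noise. In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica 60*(3), 505–531.

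Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*(4), A2062–A2086.

Jacques, L., J. N. Laska, P. T. Boufounos, and R. G. Baraniuk (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory 59*(4), 2082–2102.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems 27*.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics 18*(1), 191–219.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*(3), 1009–1052.

Ma, Y. and L. Zhu (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association 107*(497), 168–179.

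Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics 3*(3), 205–228.

Mukherjee, D., M. Banerjee, and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *The Annals of Statistics 49*(6), 3324–3357.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*(1), 1–32.

Niu, X., L. Su, J. Xu, and P. Yang (2024). Learning with shared representations: Statistical rates and efficient algorithms. *arXiv:2409.04919*.

Plan, Y. and R. Vershynin (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory 62*(3), 1528–1537.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory 13*(5), 667–678.

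Zhang, T. T., L. F. Toso, J. Anderson, and N. Matni (2024). Sample-efficient linear representation learning from non-IID non-isotropic data. In *International Conference on Learning Representations*.
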